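# On weak conditional convergence of checkerboard approximations beyond linkages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griessenberger, Junker and Trutschnig proved that the Markov kernels of the checkerboard approximations of a $(d+1)$-dimensional copula converge weakly almost everywhere if the copula is a linkage, i.e., if its $d$ conditioning variables are independent. For $d\ge 2$ and arbitrary resolutions $N_1<N_2<\cdots$ we determine how far this theorem extends, in each of its two natural readings. If the approximations are first transformed to linkages, then convergence holds for all copulas whose conditioning variables have a positive density with concave modulus of continuity $\omega$ if and only if $N_k\,\omega(1/N_{k+m})$ is bounded for some $m$. Along all resolutions, or along the dyadic ones, the theorem therefore extends to positive Lipschitz densities and to no weaker modulus. If the kernels are compared directly, a Diophantine property of the resolutions decides between two extremes: either convergence holds for every copula, or for a topologically typical copula the kernels accumulate, almost everywhere, at every probability measure on $[0,1]$. The first case occurs whenever $\sum_k N_k/N_{k+m}<\infty$ for some $m$, and every sequence violating this condition is asymptotically equivalent to one for which the second case occurs.

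## 1 Introduction

Let $(\boldsymbol X,Y)=(X_1,\dots,X_d,Y)$ be distributed according to a copula $A$, and let the Markov kernel $K_A(\boldsymbol x,\cdot)$ describe the law of $Y$ given $\boldsymbol X=\boldsymbol x$. The dependence measure $\zeta^1$ of Griessenberger, Junker and Trutschnig [4] is a functional of this kernel. Its construction rests on the linkage $L(A)$ of [9], which results from transforming $\boldsymbol X$ to a vector with independent coordinates. Its estimation rests on the checkerboard approximation $A_N=\mathfrak{CB}_N(A)$, which spreads the mass of $A$ evenly within the cubes of a grid of mesh $1/N$.

Theorem 4.12 in [4] connects the two notions: if $A$ is itself a linkage, the kernels of $A_N$ converge weakly to the kernel of $A$ almost everywhere. For a general copula this conclusion can be read in two ways:

- **(L)** $K_{L(A_N)}(\boldsymbol u,\cdot)\to K_{L(A)}(\boldsymbol u,\cdot)$ weakly for Lebesgue-almost every $\boldsymbol u$ (convergence of the linkages).
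- **(K)** $K_{A_N}(\boldsymbol x,\cdot)\to K_A(\boldsymbol x,\cdot)$ weakly for $\mathbb P^{\boldsymbol X}$-almost every $\boldsymbol x$ (convergence of the kernels).

We ask when these properties hold as $N$ runs through a given set $\mathcal N=\{N_1<N_2<\cdots\}$ of resolutions.

For $d=1$ every copula is a linkage, so the question does not arise. In that setting weak conditional convergence was introduced in [7] and established there for dyadic checkerboard approximations. It was proved for empirical checkerboard copulas with suitable resolutions in [1], and a uniform version for continuous kernels is given in [11]. For $d\ge2$ the closest result known to us is the theorem from [4] just quoted. Standard arguments add two cases of (K): absolutely continuous $\boldsymbol X$, by Lebesgue's differentiation theorem, and nested grids, by martingale convergence.

We give a necessary and sufficient condition for each of the two properties, for every $d\ge2$. Property (L) holds for all copulas for which $\boldsymbol X$ has a positive density with concave modulus of continuity $\omega$ if and only if
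$$\sup_k N_k\,\omega(1/N_{k+m})<\infty\quad\text{for some }m\in\mathbb N. \tag{1}$$
Nested grids are of no help here. Moreover, no sequence of resolutions, however sparse, yields (L) for all positive continuous densities.

For (K) we consider all copulas and obtain a dichotomy. Either (K) holds for every copula, or it fails in the strongest possible way for a co-meager set of copulas. Which case occurs depends on how almost every real number is approximated by fractions with denominators in $\mathcal N$. The resolutions $2^k$ and $k!+1$ yield convergence, whereas $2^k+1$, the primes and $\mathbb N$ do not. In terms of growth alone, the exact condition guaranteeing (K) is
$$\sum_k N_k/N_{k+m}<\infty\quad\text{for some }m\in\mathbb N, \tag{2}$$
so the threshold lies at powers of $k!$.

Several of the underlying ideas are classical. Condition (1) is an analogue of the cone condition of Nagel and Stein [10], the failure of (L) is an analogue of Littlewood's theorem on tangential limits [8], and comparing averages with a dyadic martingale is a standard device (see, e.g., [6]). Uncentred maximal functions of general measures are known to behave badly in the plane [12], and the route from covering lemmas to differentiation theorems is described in [5]. Our zero-one law follows an argument of Cassels [2]. For Baire category results on copulas we refer to [3] and the references therein. The main difficulty in our setting is that the grids are prescribed and all margins have to stay uniform.

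The paper proceeds as follows. Section 2 fixes the notation. Section 3 characterizes (L) and Section 4 proves the dichotomy for (K). Section 5 derives the growth threshold, discusses examples and draws a consequence for empirical checkerboard copulas. One technical construction is deferred to the Appendix.

## 2 Notation and preliminaries

Throughout, $d\ge2$, $\rho=d+1$ and $\mathbb I=[0,1]$. We write $\lambda^d$ for Lebesgue measure, $|\boldsymbol x|$ for the maximum norm, $|J|$ for the length of an interval and $\mathcal U_J$ for the uniform distribution on a set $J$. For real $t$, $\{t\}$ is the fractional part and $\|t\|$ the distance to the nearest integer. The letter $C$ denotes constants which may change from line to line. A step density is a finite linear combination of indicators of rectangles.

The family $\mathcal C^\rho$ of $\rho$-dimensional copulas is compact in the uniform metric $d_\infty$. For $A\in\mathcal C^\rho$ we let $\mu_A$ denote the associated measure and $A^j$ the marginal copula of the first $j$ coordinates. Weak convergence of probability measures on $\mathbb I$ is metrized by
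$$d_W(\nu,\nu')=\int_{\mathbb I}\big|\nu([0,y])-\nu'([0,y])\big|\,d\lambda(y).$$

An *$N$-interval* is an interval $[\frac{i-1}N,\frac iN)$, and *$N$-squares* and *$N$-cubes* are products of $N$-intervals. We write $I_N(t)$ and $Q_N(\boldsymbol x)$ for the $N$-interval containing $t$ and the $N$-cube containing $\boldsymbol x$. For a cube $Q\subseteq\mathbb I^d$ of positive mass set
$$\kappa_A(Q,F)=\frac{\mu_A(Q\times F)}{\mu_{A^d}(Q)}=\frac1{\mu_{A^d}(Q)}\int_QK_A(\boldsymbol x,F)\,d\mu_{A^d}(\boldsymbol x).$$
We always use the version of $K_{A_N}$ that is constant on every $N$-cube of positive mass. It is defined $\mu_{A^d}$-almost everywhere, so the ambiguity of versions pointed out in [4, Example 4.10] does not affect (K). The distribution functions of $K_{A_N}(\boldsymbol x,\cdot)$ and $\kappa_A(Q_N(\boldsymbol x),\cdot)$ agree at the points $j/N$, whence
$$d_W\big(K_{A_N}(\boldsymbol x,\cdot),\kappa_A(Q_N(\boldsymbol x),\cdot)\big)\le 1/N. \tag{3}$$

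The inverse Rosenblatt transformation $\Psi_A$ maps $\boldsymbol u$ to the point $\boldsymbol x$ for which $x_1=u_1$ and $x_i$ is the $u_i$-quantile of $X_i$ given $X_1=x_1,\dots,X_{i-1}=x_{i-1}$. According to [4, Lemmas 3.2 and 3.3], it transports $\lambda^d$ to $\mu_{A^d}$, and the linkage of $A$ has the kernel
$$K_{L(A)}(\boldsymbol u,\cdot)=K_A(\Psi_A(\boldsymbol u),\cdot). \tag{4}$$

Both of our counterexamples use the following observation.

**Lemma 2.1.** *Suppose that $N<N'$, $\eta>0$ and $\|(N'-N)t\|>3\eta$. Then $I_N(t)$ extends beyond $I_{N'}(t)$ by at least $\eta/N$ on the left or on the right.*

*Proof.* Let $l,r$ be the distances from $t$ to the left and right endpoint of $I_N(t)$, and define $l',r'$ likewise. Assume that $l-l'$ and $r-r'$ are both less than $\eta/N$. Their sum is $1/N-1/N'>0$, so $|l-l'|<\eta/N$ and $(N'-N)/N'<2\eta$. Modulo 1 we have
$$(N'-N)t\equiv N'l'-Nl=(N'-N)l'+N(l'-l).$$
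The right-hand side has modulus less than $3\eta$, a contradiction. ∎

## 3 Convergence of the linkages

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We let $\mathcal C^\rho_\omega$ denote the family of all $A\in\mathcal C^\rho$ for which $A^d$ has a density $c$ that is strictly positive on $\mathbb I^d$ and satisfies $|c(\boldsymbol x)-c(\boldsymbol x')|\le C\omega(|\boldsymbol x-\boldsymbol x'|)$ for some $C$. Nothing is assumed about $K_A$. Linkages correspond to $c\equiv1$.

By (4), the linkage of $A_N$ averages $K_A$ over the cube containing $\Psi_{A_N}(\boldsymbol u)$, and this cube may be many cells away from $\Psi_A(\boldsymbol u)$. Condition (1) limits the displacement.

**Lemma 3.1.** *Suppose that $A\in\mathcal C^\rho_\omega$ and that (1) holds with $m$. Set $r=dm$. Then $|\Psi_{A_{N_k}}(\boldsymbol u)-\Psi_A(\boldsymbol u)|\le C/N_{k-r}$ for all $\boldsymbol u\in(0,1)^d$ and $k>r$.*

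*Proof.* Write $N=N_k$, $\boldsymbol x=\Psi_A(\boldsymbol u)$, $\boldsymbol x'=\Psi_{A_N}(\boldsymbol u)$ and $\delta_i=\max_{j\le i}|x_j-x_j'|$, so that $\delta_1=0$. The density $c_N$ of $(A_N)^d$ is obtained by averaging $c$ over $N$-cubes. Hence $\min c\le c_N\le\max c$ and $|c_N-c|\le C\omega(1/N)$. These bounds and the modulus of $c$ pass to the densities of the first $i$ coordinates.

Taking quotients, the two conditional distribution functions whose $u_i$-quantiles are $x_i$ and $x_i'$ differ uniformly by at most $C(\omega(1/N)+\omega(\delta_{i-1}))$. Their slopes are at least $\min c/\max c$, so
$$|x_i-x_i'|\le C\big(\omega(1/N_k)+\omega(\delta_{i-1})\big).$$
Concavity gives $\omega(C\delta)\le C\omega(\delta)$ for $C\ge1$, and (1) gives $\omega(1/N_j)\le C/N_{j-m}$. Induction now yields $\delta_i\le C/N_{k-(i-1)m}$. ∎

**Proposition 3.2.** *If (1) holds, then every $A\in\mathcal C^\rho_\omega$ satisfies (L) along $\mathcal N$.*

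*Proof.* Fix a rational $y$ and set $f=K_A(\cdot,[0,y])$. Let $P_N$ denote averaging over $N$-cubes with respect to $\lambda^d$. Since $c$ is positive and uniformly continuous, $\kappa_A(Q_N(\cdot),[0,y])-P_Nf\to0$ uniformly. Write $\boldsymbol x=\Psi_A(\boldsymbol u)$ and $\boldsymbol x^k=\Psi_{A_{N_k}}(\boldsymbol u)$. By (3) and (4) it suffices to show that $P_{N_k}f(\boldsymbol x^k)\to f(\boldsymbol x)$ for almost every $\boldsymbol u$. We may assume that $\boldsymbol x$ is a Lebesgue point of $f$.

Set $j_k=\lceil\log_2N_k\rceil$ and let $r$ be as in Lemma 3.1. Along the indices with $j_k=j_{k-r}$ we have $|\boldsymbol x^k-\boldsymbol x|\le C/N_k$, so convergence holds at Lebesgue points. Let $\mathcal K$ be the set of the remaining indices $k>r$. On $\mathcal K$ the map $k\mapsto j_k$ attains each value at most $r$ times.

The martingale differences $\Delta_j=P_{2^{j+1}}f-P_{2^j}f$ are orthogonal in $L^2(\lambda^d)$. Decompose
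$$f=f_k+g_k,\qquad f_k=P_{2^{j_{k-r}}}f,\qquad g_k=\sum_{j\ge j_{k-r}}\Delta_j .$$
By Lemma 3.1, $P_{N_k}f_k(\boldsymbol x^k)$ is a convex combination of averages of $f$ over cubes of side $2^{-j_{k-r}}$ within distance $C2^{-j_{k-r}}$ of $\boldsymbol x$. It therefore converges to $f(\boldsymbol x)$.

It remains to treat $g_k$. Let $j\ge j_k$. The function $\Delta_j$ has mean zero on every $2^j$-cube. Its integral over an $N_k$-cube $Q$ thus only involves the part of $Q$ covered by $2^j$-cubes not contained in $Q$, and this part has relative volume at most $2d\,2^{j_k-j}$. The Cauchy–Schwarz inequality gives $\|P_{N_k}\Delta_j\|_2^2\le 2d\,2^{j_k-j}\|\Delta_j\|_2^2$, and consequently
$$\|P_{N_k}g_k\|_2^2\le 2\sum_{j_{k-r}\le j<j_k}\|\Delta_j\|_2^2+C\sum_{j\ge j_k}2^{(j_k-j)/2}\|\Delta_j\|_2^2 .$$
Each $j$ occurs in the first sum for at most $r$ indices $k$. Hence $\sum_{k\in\mathcal K}\|P_{N_k}g_k\|_2^2\le Cr\|f\|_2^2$. Since $\boldsymbol x^k$ has density at most $\max c$, we obtain
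$$\int_{\mathbb I^d}\sum_{k\in\mathcal K}|P_{N_k}g_k(\boldsymbol x^k)|^2\,d\lambda^d(\boldsymbol u)<\infty .$$
So $P_{N_k}g_k(\boldsymbol x^k)\to0$ along $\mathcal K$ for almost every $\boldsymbol u$. ∎

For the converse we make the points $\Psi_{A_N}(\boldsymbol u)$ scatter so much that they keep hitting a fixed set of small measure.

**Proposition 3.3.** *Suppose that (1) fails and that $0<\varepsilon\le\frac12$. Then there exists an absolutely continuous $A\in\mathcal C^\rho_\omega$ with $|c-1|\le\varepsilon$ for which the convergence in (L) along $\mathcal N$ fails on a set of measure at least $1-\varepsilon$.*

*Proof.* For $b\in\mathbb N$ set $p_b=\varepsilon2^{-b-2}$ and $m_b=\lceil b/p_b\rceil$. We will choose disjoint blocks $\mathcal N_b$ of $m_b$ consecutive elements of $\mathcal N$, with least element $M_b$ and largest element $M_b'$. Since (1) fails, $M_b\,\omega(1/M'_b)$ can be made as large as we wish. The same is then true of $a_bM_b$, where
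$$a_b=\frac{p_b\,\omega(1/M_b')}{m_b\,\omega(1)} .$$

*The density.* Let $\xi_N,\xi_N'$ be independent and uniform on $[-1,1]$, and set
$$\tilde g(t)=\sum_ba_b\sum_{N\in\mathcal N_b}\big(\xi_N\cos\pi Nt+\xi_N'\sin\pi Nt\big),\qquad g=\tilde g-\int_{\mathbb I}\tilde g\,d\lambda .$$
Then $|g|\le\varepsilon$. For $N\in\mathcal N_b$, monotonicity and concavity give $\omega(1/M_b')\min(1,N\delta)\le\omega(\delta)$, so $g$ has modulus $C\omega$. Thus $c(\boldsymbol x)=1+g(x_1)(1-2x_2)$ is a copula density with the required properties.

Let $A$ be any copula for which $A^d$ has density $c$. Let $\theta_N$ be the average of $g$ over $I_N(u_1)$, and put $G_\theta(z)=z+\theta z(1-z)$. Under $A_N$, the conditional distribution function of $X_2$ given $X_1=u_1$ agrees with $G_{\theta_N}$ at the points $j/N$. So the second coordinate of $\Psi_{A_N}(\boldsymbol u)$ lies in $I_N(z_N)$, where $z_N=G_{\theta_N}^{-1}(u_2)$. For $|\theta|\le\frac12$ we have $\frac12\le G_\theta'\le\frac32$, and implicit differentiation with respect to $\theta$ yields
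$$|z_N-z_{N'}|\ge\tfrac14u_2(1-u_2)\,|\theta_N-\theta_{N'}|. \tag{5}$$

*Separating the points $z_N$.* The average of $e^{i\pi s}$ over an interval of length $\ell\in[0,1]$ with midpoint $v$ is $e^{i\pi v}\sin(\pi\ell/2)/(\pi\ell/2)$. Among the closed intervals of length at most 1 that meet $[0,1]$, only $[0,1]$ itself has average $2i/\pi$. Compactness, rescaling and Lemma 2.1 therefore provide a number $\gamma(\eta)>0$ with the following property: if $N<N'$ and $\|(N'-N)t\|>3\eta$, then the averages of $e^{i\pi Ns}$ over $I_N(t)$ and $I_{N'}(t)$ differ by at least $\gamma(\eta)$.

Now let $\boldsymbol u$ be uniform on $\mathbb I^d$ and independent of $g$. Choose $\eta_b>0$, depending only on $b$ and $m_b$, such that with probability at least $1-2^{-b}$ we have $u_2(1-u_2)\ge\eta_b$ and $\|(N'-N)u_1\|>3\eta_b$ for all $N<N'$ in $\mathcal N_b$. For such $\boldsymbol u$ the difference $\theta_N-\theta_{N'}$ is an affine function of $(\xi_N,\xi'_N)$, and one of its two coefficients has modulus at least $a_b\gamma(\eta_b)/2$. Conditioning on all other variables and using (5) gives
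$$\mathbb P\big(|z_N-z_{N'}|\le1/M_b\mid\boldsymbol u\big)\le\frac8{\eta_b\,\gamma(\eta_b)\,a_bM_b}.$$
Choose $\mathcal N_b$ so that this bound is at most $2^{-b}m_b^{-2}$. Then, with probability at least $1-2^{1-b}$, the $m_b$ points $z_N$, $N\in\mathcal N_b$, lie in distinct $M_b$-intervals.

*The kernel.* Select every $M_b$-interval with probability $p_b$, independently of each other and of $(g,\boldsymbol u)$. Let $E\subseteq\mathbb I$ be the union, over all $b$, of the selected intervals and their neighbours. Then $\mathbb E\lambda(E)\le3\sum_bp_b<\varepsilon$.

The probability that no $z_N$ with $N\in\mathcal N_b$ lies in a selected $M_b$-interval is at most $2^{1-b}+e^{-b}$. By the Borel–Cantelli lemma, almost surely $I_N(z_N)\subseteq E$ for infinitely many $N\in\mathcal N$. By Fubini's theorem we can fix $g$ and $E$ such that this holds for almost every $\boldsymbol u$ and $\beta:=\lambda(E)\in(0,\varepsilon]$.

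Define $K_A(\boldsymbol x,\cdot)=\mathcal U_{[0,\beta]}$ if $x_2\in E$ and $K_A(\boldsymbol x,\cdot)=\mathcal U_{[\beta,1]}$ otherwise. Together with $c$ this determines an absolutely continuous copula $A$. By (3) and (4), for almost every $\boldsymbol u$ a subsequence of $K_{L(A_N)}(\boldsymbol u,\cdot)$ converges to $\mathcal U_{[0,\beta]}$. On the other hand, $K_{L(A)}(\boldsymbol u,\cdot)=\mathcal U_{[\beta,1]}$ on a set of measure $1-\beta$. ∎

The two propositions give the first main result.

**Theorem 3.4.** *Let $d\ge2$ and let $\omega$ be a modulus. Property (L) holds along $\mathcal N$ for every $A\in\mathcal C^\rho_\omega$ if and only if $\sup_kN_k\,\omega(1/N_{k+m})<\infty$ for some $m\in\mathbb N$.*

**Corollary 3.5.**

1. *If $N_{k+1}/N_k$ is bounded, as for $N_k=k$ or $N_k=2^k$, then (L) holds on all of $\mathcal C^\rho_\omega$ if and only if $\omega(\delta)=O(\delta)$ as $\delta\to0$.*
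2. *If $\omega(\delta)=\delta^\alpha$ with $0<\alpha<1$, then (L) holds on all of $\mathcal C^\rho_\omega$ if and only if there is an $m$ with $N_{k+m}\ge N_k^2$ for all $k$.*
3. *For every $\mathcal N$ there is an absolutely continuous copula violating (L) for which $A^d$ has a positive continuous density.*

*Proof.* The first assertion holds because $\omega(\delta)/\delta$ is monotone. For the second, (1) reads $N_k\le CN_{k+m}^\alpha$, and each of the two growth conditions yields the other by iteration. For the third, take
$$\omega(\delta)=\sum_{k\in\{4,16,64,\dots\}}N_k^{-1/2}\min(1,N_{2k}\delta).$$
Then $N_k\,\omega(1/N_{k+m})\ge N_k^{1/2}$ for every index $k\ge m$ in this sum, so (1) fails. ∎

## 4 Convergence of the kernels

All copulas of the previous section satisfy (K), since Lebesgue's differentiation theorem applies to $c$ and to $cK_A(\cdot,[0,y])$. For arbitrary copulas the arithmetic of the resolutions comes into play.

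**Definition 4.1.** A *chain of length $m$ at $t\in\mathbb R$* consists of fractions $b_i=p_i/M_i\ne t$ with $p_i\in\mathbb Z$ and $M_i\in\mathcal N$, not necessarily in lowest terms, such that
$$|t-b_i|\le\tfrac12|t-b_{i+1}|\quad(1\le i<m),\qquad|t-b_m|\le1/\max_iM_i .$$
The *depth* $h(t)$ is the supremum of the lengths of all chains at $t$. We call $\mathcal N$ *crowded* if $h=\infty$ almost everywhere.

Every part of a chain is a chain. A chain contains at most one fraction with a given denominator on each side of $t$. Supersets of crowded sets are crowded.

**Lemma 4.2.** *If $\mathcal N$ is not crowded, then $h<\infty$ almost everywhere.*

*Proof.* The function $h$ is measurable and 1-periodic. Doubling a chain and dropping its last member shows $h(2t)\ge h(t)-1$. So the ergodic map $t\mapsto2t \bmod 1$ sends $\{h=\infty\}$ into itself, and this set has measure 0 or 1 in $\mathbb I$. ∎

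**Lemma 4.3.** *Every finite set of at least $2\cdot4^{m-1}$ real numbers has two neighbouring elements with the following property: for every $t$ strictly between them, the set contains $b_1,\dots,b_m$ with $|t-b_i|\le\frac12|t-b_{i+1}|$ for $i<m$.*

*Proof.* The case $m=1$ is trivial. For $m>1$ let $D$ be the diameter of the set and cut its convex hull into four equal intervals. One of them contains at least a quarter of the points. The induction hypothesis, applied to these points, yields two neighbours and $b_1,\dots,b_{m-1}$ within distance $D/4$ of $t$. As $b_m$ take an extreme point of the whole set at distance at least $D/2$ from $t$. ∎

**Proposition 4.4.** *If $\mathcal N$ is not crowded, then every $A\in\mathcal C^\rho$ satisfies (K) along $\mathcal N$.*

*Proof.* Write $\mu=\mu_{A^d}$. Let $\Gamma_m$ be the set of all $\boldsymbol x$ whose coordinates are irrational and have depth at most $m$. The margins of $\mu$ are uniform, so $\mu(\bigcup_m\Gamma_m)=1$ by Lemma 4.2.

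Fix $m$, a non-negative $g\in L^1(\mu)$ and $s>0$. Let $g^*(\boldsymbol x)$ be the supremum over $N\in\mathcal N$ of the $\mu$-averages of $g$ over $Q_N(\boldsymbol x)$. List the $N$-cubes, $N\in\mathcal N$, with $\int_Qg\,d\mu>s\mu(Q)$ in order of non-decreasing resolution. Retain a cube if it contains a point of $\Gamma_m$ that lies in no previously retained cube. The retained cubes cover $\Gamma_m\cap\{g^*>s\}$. We claim that their overlap is bounded by a number $R$ depending only on $m$ and $d$.

Suppose that $\boldsymbol z$ lies in retained cubes $Q_1,Q_2,\dots$ with resolutions $M_1<M_2<\cdots$. Pick $\boldsymbol x^i\in\Gamma_m\cap Q_i$ outside all $Q_j$ with $j<i$. Colour each pair $j<i$ by a coordinate and a side on which $\boldsymbol x^i$ lies outside $Q_j$. There are $2d$ colours. If there are sufficiently many cubes, Ramsey's theorem provides $q=2\cdot4^m$ of them whose pairs all have the same colour, say coordinate $l$ and the left side (the right side is symmetric).

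Relabel these cubes $Q_1,\dots,Q_q$ and let $a_i$ be the left endpoint of the $l$-th edge of $Q_i$. Then
$$a_i<x^i_l<a_{i-1}\quad(2\le i\le q),\qquad a_1\le z_l<a_q+1/M_q .$$
By Lemma 4.3 there is a chain of length $m+1$ at one of the points $x_l^i$, contradicting $\boldsymbol x^i\in\Gamma_m$. This proves the claim, and hence
$$\mu\big(\Gamma_m\cap\{g^*>s\}\big)\le\frac Rs\int g\,d\mu. \tag{6}$$

Let $f=K_A(\cdot,[0,y])$, let $f_0$ be continuous and put $g=|f-f_0|$. Almost everywhere we have
$$\limsup_{N\in\mathcal N}\big|\kappa_A(Q_N(\boldsymbol x),[0,y])-f(\boldsymbol x)\big|\le g^*(\boldsymbol x)+g(\boldsymbol x).$$
Since $\int g\,d\mu$ can be made arbitrarily small, (6) shows that the left-hand side vanishes almost everywhere on each $\Gamma_m$. Considering all rational $y$ and using (3) completes the proof. ∎

We turn to crowded sets. Call $\mathcal N$ *thin* if $\sum_{N\in\mathcal N}N^{-\alpha}<\infty$ for every $\alpha>0$, and put $F_j=[8^{-j},2\cdot8^{-j}]$.

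**Lemma 4.5.** *If $\#(\mathcal N\cap[M,2M])$ is unbounded in $M$, then $\mathcal N$ has a thin crowded subset. Consequently, every crowded set has a thin crowded subset.*

*Proof.* Fix $m$ and set $q=4m8^m$. For arbitrarily large $M$ the interval $[M,(1+1/q)M]$ contains a set $\mathcal N_m$ of $q$ elements of $\mathcal N$. For $N<N'$ in $\mathcal N_m$ write $N'/N=v'/v$ in lowest terms. Then $v'>v\ge q$.

The $k$-th Fourier coefficient of $\mathbf 1_{F_j}$ has modulus at most $1/(\pi|k|)$. So for $t$ uniform on $\mathbb I$, the covariance of $\mathbf 1_{F_j}(\{Nt\})$ and $\mathbf 1_{F_j}(\{N't\})$ is at most $\sum_{k\neq0}(\pi^2k^2vv')^{-1}\le q^{-2}$. The number of $N\in\mathcal N_m$ with $\{Nt\}\in F_j$ therefore has mean $q8^{-j}$ and variance at most $q8^{-j}+1$. For $j\le m$, Chebyshev's inequality shows that it vanishes with probability at most $2\cdot8^m/q=1/(2m)$.

Hence, with probability at least $\frac12$, each of $F_1,\dots,F_m$ contains some $\{Nt\}$. As $\mathcal N_m\subseteq[M,2M]$, the corresponding fractions $\lfloor Nt\rfloor/N$ form a chain of length $m$.

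Choose $M$ so large that $\sum_{N\in\mathcal N_m}N^{-1/m}\le2^{-m}$. Then $\bigcup_m\mathcal N_m$ is thin, and it is crowded by Lemma 4.2. Finally, if $\#(\mathcal N\cap[M,2M])$ is bounded, then $\mathcal N$ itself is thin. ∎

The next lemma is the core of the construction. It produces a small measure $\sigma$ that outweighs a much larger measure $\tau$ in every square of a cover of $\tau$. This is possible because the squares overlap heavily where $\sigma$ lives.

**Lemma 4.6.** *Let $\mathcal N$ be thin and crowded and let $0<\varepsilon\le\frac12$. There exists $\gamma>0$ with the following property. For every square $B\subseteq\mathbb I^2$ of side $\ell$ and every $H\ge1$ there are measures $\sigma,\tau$ on $B$ with step densities, and a finite family $\mathcal Q$ of $N$-squares in $B$ with $N\in\mathcal N$ and $N\ge H$, such that:*

- *(a) both marginal densities of $\sigma+\tau$ are at most 1, and $\tau(B)\ge\gamma\ell$;*
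- *(b) $\tau$ is concentrated on $\bigcup\mathcal Q$, and $\sigma(B)\le\varepsilon\tau(B)$;*
- *(c) every $N$-square $Q\in\mathcal Q$ satisfies $\tau(Q)\le\varepsilon\sigma(Q)$ and $\sigma(Q)\ge HN^{-1-\varepsilon}$.*

The proof is given in the Appendix. Since $\gamma$ does not depend on $B$, the construction can be iterated.

**Lemma 4.7.** *Let $\mathcal N,\varepsilon,B,H$ be as in Lemma 4.6. There are a probability measure $\sigma+\tau+\chi$ on $B$ whose margins are uniform on the sides of $B$, and a countable family $\mathcal Q$ of $N$-squares in $B$ with $N\in\mathcal N$ and $N\ge H$, such that (b) and (c) hold, $\chi(\bigcup\mathcal Q)=0$ and $\chi(B)\le\varepsilon$.*

*Proof.* Halve the sides of $B$ into $J_0,J_1$ and $J_0',J_1'$. Apply Lemma 4.6 to $J_0\times J_0'$ and divide the resulting measures by $\ell$. Then $\sigma+\tau$ has mass $p\ge\gamma/2$ and marginal densities at most $1/\ell$. Let $\alpha$ on $J_0$ and $\alpha'$ on $J_0'$ be the measures which fill the two margins up to density $1/\ell$. Both have mass $\frac12-p$. With
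$$\chi=\alpha\otimes\mathcal U_{J_1'}+\mathcal U_{J_1}\otimes\alpha'+p\,\mathcal U_{J_1\times J_1'}$$
all assertions hold, except that we only know $\chi(B)\le1-\gamma/2$.

The measure $\chi$ has a step density. It is therefore a countable sum $\sum_ip_i\,\mathcal U_{B_i}$ with $p_i>0$ and disjoint squares $B_i$ outside $J_0\times J'_0$. Replace each $\mathcal U_{B_i}$ by the outcome of the same construction in $B_i$, with $H/p_i$ instead of $H$. This changes neither the margins nor the measures of the squares chosen before. After $T$ rounds the remainder has mass at most $(1-\gamma/2)^T$, which is at most $\varepsilon$ for large $T$. ∎

This brings us to the second main result.

**Theorem 4.8.** *Let $d\ge2$ and let $\mathcal N\subseteq\mathbb N$ be infinite.*

1. *If $\mathcal N$ is not crowded, then (K) holds along $\mathcal N$ for every $A\in\mathcal C^\rho$.*
2. *If $\mathcal N$ is crowded, then all $A$ in a co-meager subset of $(\mathcal C^\rho,d_\infty)$ have the following property: for $\mu_{A^d}$-almost every $\boldsymbol x$, every probability measure on $\mathbb I$ is a weak accumulation point of $(K_{A_N}(\boldsymbol x,\cdot))_{N\in\mathcal N}$.*

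*Proof.* The first assertion is Proposition 4.4. For the second we may assume that $\mathcal N$ is thin, by Lemma 4.5. Let $\mathcal D$ be a countable $d_W$-dense set of probability measures with bounded densities. For $\nu\in\mathcal D$ and $k\ge2$, call an $N$-cube $Q\subseteq\mathbb I^d$ of positive mass a *$(\nu,k)$-cube of $A$* if $N\in\mathcal N$, $N\ge k$,
$$d_W(\kappa_A(Q,\cdot),\nu)<1/k\qquad\text{and}\qquad\mu_{A^2}(Q')>N^{-1-1/k}.$$
Here $Q'$ is the projection of $Q$ to the first two coordinates. The last inequality will only be needed in Section 5.

Let $\mathcal O_{\nu,k}$ be the set of all $A$ whose $(\nu,k)$-cubes cover $\mu_{A^d}$-mass greater than $1-1/k$. Finitely many cubes suffice for such a cover, and all quantities involved depend continuously on $A$. So $\mathcal O_{\nu,k}$ is open.

We show that $\mathcal O_{\nu,k}$ is dense. Every copula is a limit, as $n\to\infty$, of empirical multilinear copulas $A'$. Such a copula is uniform on $n$ $n$-cubes whose projections to each axis are disjoint. Let $D\ge1$ bound the density of $\nu$, and fix $\varepsilon<1/(2k)$ with $\delta:=D\varepsilon<1$.

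In each of the $n$ cubes, replace the law of the first two coordinates by the measure from Lemma 4.7 with $H=\max(n,k)$. Keep the other coordinates independent and uniform within the cube. The result is a copula $A''$ with $d_\infty(A',A'')\le\rho/n$.

Write $\mu_{A''}=\sigma_*+\vartheta$, where $\sigma_*$ collects the contributions of the measures $\sigma$ and has mass $s\le\varepsilon$. Let $\bar\sigma_*$ and $\bar\vartheta$ be the projections to $\mathbb I^d$, and let $\vartheta^Y\le\lambda$ be the last margin of $\vartheta$. The measure $\lambda-s\nu-(1-\delta)\vartheta^Y$ is non-negative and has mass $\delta(1-s)$. Let $\nu'$ be its normalization. Then
$$\mu_A=\bar\sigma_*\otimes\nu+(1-\delta)\vartheta+\delta\,\bar\vartheta\otimes\nu'$$
defines a copula with $A^d=(A'')^d$ and $d_\infty(A,A'')\le\varepsilon+\delta$.

Consider an $N$-cube $Q$ of positive mass whose projection $Q'$ belongs to one of the families $\mathcal Q$. By (c) and the product structure,
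$$\bar\vartheta(Q)\le\varepsilon\,\bar\sigma_*(Q)\qquad\text{and}\qquad\mu_{A^2}(Q')\ge N^{-1-\varepsilon}.$$
Thus $\kappa_A(Q,\cdot)$ is a mixture in which $\nu$ has weight at least $1-\varepsilon$, and $Q$ is a $(\nu,k)$-cube. These cubes cover mass at least $1-2\varepsilon$, so $A\in\mathcal O_{\nu,k}$. Taking $n$ large and $\varepsilon$ small proves denseness.

Finally, let $A\in\bigcap_{\nu,k}\mathcal O_{\nu,k}$. For each $\nu\in\mathcal D$, almost every $\boldsymbol x$ lies in a $(\nu,k)$-cube for infinitely many $k$. By (3), all elements of $\mathcal D$ are then accumulation points. The set of accumulation points is closed, which completes the proof. ∎

**Remark 4.9.** The co-meager set in Theorem 4.8 can be chosen so that $Y$ is a function of $\boldsymbol X$ for all of its elements, i.e., so that $\zeta^1(A)=1$. Indeed, $v_N(A)=\mathbb E\operatorname{Var}(Y\mid Q_N(\boldsymbol X))$ is continuous in $A$, and $v_n(A')\le n^{-2}$ for the copulas $A'$ above. So $\inf_Nv_N=0$ on a dense $G_\delta$-set, and there $\operatorname{Var}(Y\mid\boldsymbol X)=0$. In the bivariate case, typicality of complete dependence is a theorem of Kim (see [3]).

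## 5 Crowded sets of resolutions

We first determine what can be concluded from the growth of the resolutions alone.

**Theorem 5.1.**

1. *If $\sum_kN_k/N_{k+m}<\infty$ for some $m$, then $\mathcal N$ is not crowded.*
2. *Suppose that the series diverges for every $m$. Let $N_k'$ be independent and uniform on the integers in $[N_k,N_k+\sqrt{N_k}]$. Then $\{N'_k:k\in\mathbb N\}$ is almost surely crowded.*

*Proof.* (1) By the Borel–Cantelli lemma, for almost every $t$ there is a $k_0$ such that $\|N_kt\|>N_k/N_{k+m}$ for all $k\ge k_0$. If $N_k$ occurs in a chain at $t$ with largest denominator $N_l$, then $\|N_kt\|\le N_k/N_l$. Hence $k<k_0$ or $k>l-m$, and so $h(t)\le2(k_0+m)$.

(2) Fix $m$ and set $r_k=N_k/N_{k+m}$. Since
$$\frac{N_k}{N_{k+m^2}}=\prod_{j=0}^{m-1}r_{k+jm}\le\sum_{j=0}^{m-1}r_{k+jm}^m,$$
we have $\sum_kr_k^m=\infty$. The indices with $r_k<N_k^{-1/5}$ contribute a finite amount to this sum, because within each residue class modulo $m$ the corresponding $N_k$ grow doubly exponentially. So there is a set $\mathcal K$, contained in one residue class, on which $r_k\ge N_k^{-1/5}$ and for which $\sum_{k\in\mathcal K}r_k^m=\infty$.

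For almost every $t$, the discrepancy of the first $n$ multiples of $t$ modulo 1 is $O(n^{-1/2})$ (see [13, Chapter 2, Section 3]). Fix such a $t$ and consider the independent events
$$E_k=\Big\{\{N'_{k+i}t\}\in\tfrac{N_{k+i}}{N_{k+m}}F_i\ \text{ for }i=1,\dots,m\Big\},\qquad k\in\mathcal K.$$
The target intervals have length at least $8^{-m}r_k\ge8^{-m}N_k^{-1/5}$, whereas the relevant discrepancy is $O(N_k^{-1/4})$. Hence $\mathbb P(E_k)\ge(8^{-m}r_k/2)^m$ for large $k\in\mathcal K$, and almost surely some $E_k$ occurs.

On $E_k$, the distance from $t$ to $\lfloor N'_{k+i}t\rfloor/N'_{k+i}$ lies between $8^{-i}/(2N_{k+m})$ and $2\cdot8^{-i}/N_{k+m}$, and all denominators are at most $2N_{k+m}$. So these fractions form a chain of length $m$. As $m$ was arbitrary, Fubini's theorem completes the proof. ∎

**Corollary 5.2.** *If $N_{k+1}/N_k\ge k^\alpha$ for some $\alpha>0$ and all large $k$, then (K) holds for every copula. If $\liminf_k\frac{\log N_k}{k\log k}=0$, then there are resolutions $N_k'$ with $N_k'/N_k\to1$ along which (K) fails for a co-meager set of copulas.*

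*Proof.* In the first case (2) holds with $m>1/\alpha$. Conversely, if the series in (2) has a finite sum $S$, the inequality of arithmetic and geometric means gives
$$N_{n+m}^{-m}\le\prod_{k\le n}\frac{N_k}{N_{k+m}}\le(S/n)^n,$$
so the lower limit is at least $1/m$. Now apply Theorems 5.1 and 4.8. ∎

**Example 5.3.** By Lemma 4.5, the set $\mathbb N$, the primes and the squares are crowded. By Theorem 5.1, the set $\{k!+1\}$ is not. Neither is $\{2^k\}$: all members of a chain are then multiples of $1/\max_iM_i$, so $h\le2$.

**Example 5.4.** The set $\{2^k+1\}$ is crowded. To see this, let $t$ have a dense orbit under doubling modulo 1, as almost every $t$ does, and set $e_j(v)=2^{-j}\{2^jv+t\}$. We claim that for every $m$ there are $0=j_1<\dots<j_m$ and a non-empty open interval $V$ on which
$$e_{j_1}>0,\qquad4e_{j_i}\le e_{j_{i+1}}\quad(i<m),\qquad e_{j_m}\le2^{-j_m-1}.$$

For $m=1$ take $V=(-t,-t+\frac12)$. Given the claim for $m$, choose $j\ge1$ with $-2^jt\in V$ modulo 1. For $v=-t+\delta$ with small $\delta>0$ we have $2^jv\in V$ modulo 1 and $e_{j+j_i}(v)=2^{-j}e_{j_i}(2^jv)$. Moreover $e_0(v)=\delta$, while $e_j(v)$ stays bounded away from zero as $\delta\to0$. So the indices $0,j+j_1,\dots,j+j_m$ prove the claim for $m+1$.

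Now choose $k$ with $2^kt\in V$ modulo 1. For $N=2^{k+j_i}+1$, the distance from $t$ to $\lfloor Nt\rfloor/N$ equals $2^{-k}e_{j_i}(2^kt)$ times a factor in $[\frac12,1]$. These fractions form a chain of length $m$.

The divergence carries over to the empirical checkerboard copulas from which $\zeta^1$ is estimated. Let $\hat A_n$ denote the empirical multilinear copula of an i.i.d. sample of size $n$ from $A$.

**Corollary 5.5.** *For every $d\ge2$ there is a copula $A\in\mathcal C^\rho$ with $\zeta^1(A)=1$ and the following property. Let $0<s<\frac12$ and $N(n)=\lfloor n^s\rfloor$. Then, with probability one, for $\mu_{A^d}$-almost every $\boldsymbol x$ the kernels of $\mathfrak{CB}_{N(n)}(\hat A_n)$ at $\boldsymbol x$ accumulate at every probability measure on $\mathbb I$.*

*Proof.* For $d=2$ and a thin crowded set, take $A\in\bigcap_{\nu,k}\mathcal O_{\nu,k}$ as in Remark 4.9. For $d>2$ additionally set $X_3=\dots=X_d=X_2$. Fix $\nu\in\mathcal D$. For almost every $\boldsymbol x$ and infinitely many $k$ there is an $N\ge k$ such that $Q=Q_N(\boldsymbol x)$ has mass greater than $N^{-1-1/k}$ and $d_W(\kappa_A(Q,\cdot),\nu)<1/k$. Choose $n$ with $N(n)=N$.

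Almost surely $d_\infty(\hat A_n,A)=O(\sqrt{\log\log n/n})$, see [4, Lemma 6.1]. Since $n\ge N^{1/s}$ and $s<\frac12$, this is $o(\mu_{A^d}(Q))$ as $k\to\infty$. The masses that $A$ and $\hat A_n$ assign to $Q\times[0,y]$ differ by at most $2^dd_\infty(\hat A_n,A)$. Hence $\kappa_{\hat A_n}(Q,\cdot)\to\nu$ along this sequence, and (3) yields the assertion. ∎

## 6 Concluding remarks

The independence assumption in Theorem 4.12 of [4] excludes two separate obstructions. For (L), discretization displaces the Rosenblatt transformation, and this already matters for continuous densities arbitrarily close to 1. For (K), the obstruction requires a singular component and grids that are not nested. Neither affects the strong consistency of the estimator of $\zeta^1$ proved in [4]. For $s<\frac1{2d}$, Corollary 5.5 shows that this estimator can converge while the kernels from which it is computed diverge almost everywhere.

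Crowdedness is an exact criterion, but below the threshold (2) it has to be checked sequence by sequence. We do not know, for instance, whether $\{\lfloor\theta^k\rfloor\}$ is crowded for every non-integer $\theta>1$.

## Appendix: Additional proofs

*Proof of Lemma 4.6.* Set $m=\lceil\varepsilon^{-2}\rceil$. By Ramsey's theorem there is a $q\ge m$ such that every 2-colouring of the pairs in $\{1,\dots,q\}$ has a monochromatic subset of size $m$. Put
$$\eta=\frac1{100q^2},\qquad\beta=\frac{\eta}{100q},\qquad\gamma=\frac{\varepsilon\beta}2 .$$
Let $J$ and $J'$ be the middle halves of the two sides of $B$. Let $M\ge\max(H,8/\ell)$ be a large integer.

*Step 1: ladders.* Almost every $t\in J$ is irrational and has infinite depth. By thinness and the Borel–Cantelli lemma, we may also assume that $\|Nt\|\ge N^{-\varepsilon/4}$ for all large $N\in\mathcal N$.

Take a very long chain at such a $t$. Discard the boundedly many members whose denominator is below $M$ or violates the last inequality. Keep the members on one side of $t$; their denominators are distinct. By the Erdős–Szekeres theorem, pass to a part on which the position is monotone in the denominator. Finally, thin it out so that the denominators differ by at least $2/\ell$. This yields a monotone sequence $b_{-1},b_0,\dots,b_q$ of members of the chain, with denominators $M_{-1}<M_0<\dots<M_q$.

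For $0\le j\le q$ let $S_j$ be the open interval between $b_{j-1}$ and $b_j$. For $1\le i\le q$ let $I_i$ be the $M_i$-interval with endpoint $b_i$ that contains $S_i$. All $b_j$ lie on one side of $t$ and within distance $1/M_q$ of it, so
$$S_j\subseteq I_i\quad(j\le i),\qquad S_j\cap I_i=\emptyset\quad(j>i). \tag{7}$$
The distances from $t$ to the two endpoints of $S_j$ differ by a factor of at least 2, so
$$S_j\subseteq S_j^*:=\big[t-2|S_j|,\,t+2|S_j|\big]. \tag{8}$$

Set $r=\min_j|S_j|$ and $w=\eta r/2$. We have $M_{-1}^{-1-\varepsilon/4}\le|t-b_{-1}|\le1/M_q$, and therefore
$$r\ge\min_j|t-b_j|\ge M_q^{-1-\varepsilon/4}\ge M_1^{-(1+\varepsilon/4)^2}.$$
If $M$ is large enough, it follows that
$$HM_1^{-1-\varepsilon}\le w\le\frac\eta{2M_q}. \tag{9}$$
We call this collection of data a *ladder* with *centre* $t$ and *core* $(t-r,t+r)$. Choose finitely many ladders whose cores cover a set of measure at least $\ell/4$, and list them in order of non-decreasing $M_1$.

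*Step 2: choosing a height.* We go through the list and maintain two finite unions of intervals, $U$ on the first axis and $V$ on the second, with $\lambda(U)=\lambda(V)$. They are initially empty and record the parts of the margins already used. We stop as soon as $\lambda(U)\ge\beta\ell$.

A ladder is skipped if $U$ occupies more than half of one of its intervals $S_j$. Otherwise it is accepted, and we choose $z\in J'$ such that:

- (i) $\|M_iz\|>3\eta$ for $1\le i\le q$, and $\|(M_j-M_i)z\|>3\eta$ for $1\le i<j\le q$;
- (ii) $\lambda(V\cap I_{M_i}(z))\le\eta/(2M_i)$ for $1\le i\le q$;
- (iii) the *frame* $(t-\frac2{M_1},t+\frac2{M_1})\times(z-\frac2{M_1},z+\frac2{M_1})\subseteq B$ is disjoint from the frames of all ladders accepted earlier.

We verify that such a $z$ exists. Condition (i) involves at most $q^2$ frequencies, each at least $2/\ell$. Each of them excludes measure at most $6\eta\ell$ from $J'$, which gives $0.06\,\ell$ in total. By Markov's inequality, (ii) excludes measure at most $2q\lambda(V)/\eta\le0.02\,\ell$.

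For (iii), consider an earlier ladder whose value of $M_1$ equals $N$. By the ordering, $N$ is at most the current value of $M_1$. This ladder is relevant only if its centre is within $4/N$ of $t$, and it then excludes an interval of length at most $8/N$. By Step 3 and (9), each relevant ladder has contributed to $U$ its own subset of $(t-5/N,t+5/N)$ of measure at least $N^{-1-\varepsilon}$. So there are at most $10N^\varepsilon$ of them, and (iii) excludes measure at most
$$80\sum_{N\in\mathcal N,\,N\ge M}N^{\varepsilon-1}.$$
By thinness this is less than $0.1\,\ell$ for large $M$. Since $|J'|=\ell/2$, an admissible $z$ exists.

*Step 3: placing the mass.* By (i) and Lemma 2.1, for $i<j$ the interval $I_{M_i}(z)$ extends beyond $I_{M_j}(z)$ by at least $\eta/M_i$ on some side. By the choice of $q$, there is a set $\Lambda\subseteq\{1,\dots,q\}$ of size $m$ on which the same side works for all pairs.

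For $i\in\Lambda$ let $Z_i$ be the end piece of $I_{M_i}(z)$ of length $\eta/M_i$ on that side. Let $Z_0$ be the interval of radius $\eta/M_{\max\Lambda}$ around $z$. Using (i) again, these $m+1$ intervals are disjoint, and for $i,j\in\Lambda$ we have
$$Z_0\cup Z_i\subseteq I_{M_i}(z),\qquad Z_j\cap I_{M_i}(z)=\emptyset\quad(j<i). \tag{10}$$

For $j\in\Lambda\cup\{0\}$ choose finite unions of intervals $U_j\subseteq S_j\setminus U$ and $V_j\subseteq Z_j\setminus V$, each of measure $w$. The first choice is possible because the ladder was accepted, the second by (ii) and (9). Add these sets to $U$ and $V$. Add $w\,\mathcal U_{U_0\times V_0}$ to $\sigma$ and $\varepsilon w\sum_{j\in\Lambda}\mathcal U_{U_j\times V_j}$ to $\tau$. Add the squares $Q_i=I_i\times I_{M_i}(z)$, $i\in\Lambda$, to $\mathcal Q$.

By (7) and (10), the square $Q_i$ contains $U_0\times V_0$ and $U_i\times V_i$, and it misses all other sets $U_j\times V_j$. All these sets lie in the frame, so by (iii) no other ladder contributes mass to $Q_i$. Hence $\sigma(Q_i)=w$ and $\tau(Q_i)=\varepsilon w$, which together with (9) gives (c). Property (b) follows from $m\varepsilon^2\ge1$. The marginal densities are at most 1 because no part of either axis is used twice.

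*Step 4: the total mass.* Suppose that the list is exhausted while $\lambda(U)<\beta\ell$. The cores of the accepted ladders have total length at most $4\lambda(U)/\eta$. By (8), the core of a skipped ladder lies in an interval $S_j^*$ of which $U$ occupies more than one eighth. A finite family of intervals has a subfamily with the same union and overlap at most two, so these cores cover measure at most $16\lambda(U)$. Altogether
$$\frac\ell4\le\Big(16+\frac4\eta\Big)\beta\ell<\frac\ell4,$$
a contradiction. Thus the procedure ends with $\lambda(U)\ge\beta\ell$, and $\tau(B)=\frac m{m+1}\varepsilon\lambda(U)\ge\gamma\ell$. This proves (a). ∎

## References

[1] J. Ansari, P. B. Langthaler, S. Fuchs, W. Trutschnig, Quantifying and estimating dependence via sensitivity of conditional distributions. arXiv:2308.06168.

[2] J. W. S. Cassels, Some metrical theorems in Diophantine approximation I. *Proc. Cambridge Philos. Soc.* 46 (1950), 209–218.

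[3] N. Dietrich, W. Trutschnig, On differentiability and mass distributions of typical bivariate copulas. arXiv:2408.06268.

[4] F. Griessenberger, R. R. Junker, W. Trutschnig, On a multivariate copula-based dependence measure and its estimation. arXiv:2109.12883.

[5] M. de Guzmán, *Differentiation of Integrals in $\mathbb R^n$*. Lecture Notes in Mathematics 481, Springer, 1975.

[6] R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl, Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems* 18 (1998), 889–935.

[7] T. M. Kasper, S. Fuchs, W. Trutschnig, On weak conditional convergence of bivariate Archimedean and Extreme Value copulas, and consequences to nonparametric estimation. arXiv:2006.07131.

[8] J. E. Littlewood, On a theorem of Fatou. *J. London Math. Soc.* 2 (1927), 172–176.

[9] H. Li, M. Scarsini, M. Shaked, Linkages: a tool for the construction of multivariate distributions with given nonoverlapping multivariate marginals. *J. Multivariate Anal.* 56 (1996), 20–41.

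[10] A. Nagel, E. M. Stein, On certain maximal functions and approach regions. *Adv. Math.* 54 (1984), 83–106.

[11] K. Schärer, W. Trutschnig, Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.

[12] P. Sjögren, A remark on the maximal function for measures in $\mathbb R^n$. *Amer. J. Math.* 105 (1983), 1231–1233.

[13] L. Kuipers, H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
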